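\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\bar\Delta}
\newcommand{\Ball}{\mathbb B}
\newcommand{\dw}{\mathrm d_w}
\newcommand{\Vfix}{V^{\mathrm{fix}}}

\title{Library Recovery Without Supplied Segmentation:\\ the Minimax Cost and a Contamination Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stream of $T$ symbols from an alphabet of size $D$ moves among $K$ unknown regimes in at most $R$ blocks.
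The regimes are $\Delta$-separated in total variation, and the block boundaries are hidden. For how many steps
must a learner be more than $\eps$ away from the active regime? With $\bD=\max(\Delta,\eps)$, we show that the
minimax answer is, up to absolute constants,
\[
\min\Big\{T,\ \frac{KD}{\eps^2}+\frac{R\log(K+T\bD^2/R)}{\bD^2}+\frac{R\sqrt{\log K}}{\eps\,\bD}\Big\}.
\]
The first term pays for estimating the library and the second for noticing and recognizing changes. The third is
a \emph{contamination} term. Brief visits to other regimes can hide an error of size $\eps$ in a stored regime
from every statistical test. As a result, hiding the boundaries can raise the cost by a factor polynomial in
$1/\eps$ when regimes are well separated. When regimes overlap, the cost per block stays independent of $D$.

The result has three limits. (i) The upper bound holds for all parameters, while the matching lower bound needs
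$\bD$ below an absolute constant, $K\ge\log^2(1/\bD)$ and $D\ge\log^4K$. (ii) Switches may depend on past symbols.
For schedules fixed in advance, the first two terms remain tight and the third is tight up to a factor
$\sqrt{\log K}\log^2(1/\bD)$. (iii) Our learner is not computationally efficient.
\end{abstract}

\section{Introduction}
When the regimes of a stream recur, a learner should pay once to estimate each of them and afterwards pay only to
recognize them. Lou~\cite{lou} formalized this for categorical regimes, with the recovery bound
$O(KD/\eps^2+(R-K)\log K/\Delta^2)$. That analysis assumes supplied block boundaries, separation and interior
support, and its joint lower bound is conditional. For the autonomous problem, in which boundaries are hidden,
\cite[Theorem~4]{lou} argues from change-detection delay that the rate survives up to a constant factor for
separated regimes and is unattainable as regimes overlap.

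We determine the minimax cost of the autonomous problem, counting every step spent outside tolerance. Detection
delay turns out not to govern it. A change much smaller than $\eps$ never has to be detected. On the other hand,
a learner that detects every long block quickly can still store the wrong regime. Take a coin with
heads probability $\frac12+2\eps$, and replace about a $4\eps$ fraction of its tosses, at random, by one-step visits
to an always-tails regime. The result is a fair coin. The mirror construction, from $\frac12-2\eps$, also gives a
fair coin. A budget of $R$ blocks therefore keeps every learner wrong for order $R/\eps$ steps. The main work of
this paper is to find how far this effect goes.

\paragraph{What we claim.}
Each switch can cost order $\sqrt{\log K}/(\eps\bD)$ steps through contamination, and a learner can hold it to
that. With estimation and recognition this accounts for the whole minimax cost (Theorem~\ref{thm:main}). The
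upper bound needs no supplied boundaries, minimum block length, interior support or positive separation. The
lower bound holds against all learners, including those that share information across regimes.

\paragraph{What we do not claim.}
The result is statistical: we give no polynomial-time learner. The exact order of the third term is proved for
schedules that may react to the past, and for libraries and alphabets that are not very small.
Section~\ref{sec:scope} lists what remains open.

\section{Setup}\label{sec:setup}
Throughout, $2\le K\le R$, $D\ge2$, $0<\eps\le1$, $0\le\Delta\le1$ and $\bD=\max(\Delta,\eps)$. Logarithms are
natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Autonomous recurring-regime stream]\label{def:stream}
A \emph{library} is a hidden set of at most $K$ laws on $[D]$, called \emph{regimes}, at pairwise total variation
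distance at least $\Delta$. At each time $t\le T$ the environment selects a regime $\theta_t$ and, simultaneously,
the learner outputs a law $\hat p_t$. Then $X_t\sim\theta_t$ is revealed. The learner uses $X_{<t}$, its own
coins and the parameters $(T,R,K,D,\eps,\Delta)$. The environment may use its own coins and all earlier symbols
and outputs. The sequence $(\theta_t)$ has at most $R$ maximal constant runs, called \emph{blocks}.
\end{definition}

\begin{definition}[Recovery cost]\label{def:cost}
The cost is $\E\,\#\{t\le T:\TV(\hat p_t,\theta_t)>\eps\}$. Its minimax value is $V$. The minimax value over
schedules $(\theta_t)$ fixed in advance is $\Vfix\le V$.
\end{definition}

The cost in \cite{lou} stops counting when the output first enters tolerance in a block. The two costs agree for
a learner that then stays within tolerance. A minimax theory needs the stricter one, because a learner can enter
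tolerance by cycling through guesses without reading the data.

\paragraph{Load-bearing assumptions.}
These are used for lower bounds only. Here $c_0$ is a small and $C_0$ a large absolute constant.
\begin{center}\small
\begin{tabular}{cll}
\hline
 & Condition & Used for\\
\hline
(C1) & $\bD\le c_0$ and $D\ge C_0\log K$ & all three terms\\
(C2) & $K\ge\log^2(1/\bD)$ & the third term\\
(C3) & $D\ge\log^4K$ & the factor $\sqrt{\log K}$ in the third term\\
\hline
\end{tabular}
\end{center}

We write $\Ball(p,r)$ for a closed TV ball. An \emph{$\alpha$-net} is a maximal set of laws at pairwise distance
more than $\alpha$. Every law is within $\alpha$ of the net. By comparing volumes, a ball of radius $r$ contains at
most $(1+2r/\alpha)^D$ net points.

\section{The tracking primitive}\label{sec:track}
Both stages of our learner run a \emph{tournament} on a finite set of hypotheses. The weights start from the
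uniform law $\mu_1$ and follow
\[
\mu_{t+1}(h)=\mu_t(h)\big(1+\eta s_t(h)\big),\qquad |s_t|\le1,\quad \sum_h\mu_t(h)s_t(h)=0,\quad 0<\eta\le\tfrac12 .
\]
The zero-sum condition holds when $s_t(h)=\sum_{h'}\mu_t(h')S_t(h,h')$ for an antisymmetric $S_t$. Let $\E_t$
denote conditional expectation just before $s_t$ is revealed.

\begin{lemma}[Tournament]\label{lem:tour}
(a) $\sum_h\mu_1(h)\prod_t(1+\eta s_t(h))=1$.
(b) If a set $G$, which may depend on the whole run, always has $\mu_1(G)\ge e^{-H}$, then
$\E\min_{h\in G}\sum_t\E_t[s_t(h)-2\eta s_t(h)^2]\le 2H/\eta$.
\end{lemma}

\begin{lemma}[Tracking without separation]\label{lem:track}
Let $H(\delta)=KD+R\log(K+T\delta^2/R)$. For each $\delta\in(0,1]$ some learner satisfies, on every stream,
\[
\E\,\#\{t:\TV(\hat p_t,\theta_t)>\delta\}\le C\,H(\delta)/\delta^2 .
\]
\end{lemma}

For $\Delta\le\eps$ this is already the upper bound we want. For $\Delta>\eps$ we use it at accuracy
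$\Delta/300$, only to tell which regime is active.

\section{Screening and the autonomous learner}\label{sec:upper}
Assume $\Delta>\eps$. Cut time into \emph{cells} of $w$ symbols and \emph{frames} of $m$ cells, where
\[
w=\Big\lceil\min\Big\{\frac{200\log K}{\Delta^2},\frac1{\eps^2}\Big\}\Big\rceil,\qquad
m=\Big\lceil\frac1{\eps\sqrt w}\Big\rceil,\qquad W=mw,\qquad \tau=\frac1{16m}.
\]
Put $\dw(p,q)=\min\{1,\sqrt w\,\TV(p,q)\}$, which is a metric. An error of $\eps$ moves a suitable bounded
statistic of one cell by about $1/m$. One corrupted cell therefore cancels about one frame of evidence. Our aim is
to admit $O(1)$ corrupted cells per switch, so that a switch costs $O(W)=O(\sqrt{\log K}/(\eps\Delta))$ steps.

A \emph{count event} is an event of the form ``at least $j$ symbols of the cell lie in $A$''.

\begin{lemma}[Cell scores]\label{lem:score}
There are functions $\phi_{p,q}=-\phi_{q,p}:[D]^w\to[-1,1]$ such that, whenever $\dw(p,q)>4\tau$,
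\[
\E_{\theta^{\otimes w}}\phi_{p,q}\ge\tau/16-2\big(\dw(p,\theta)-\tau\big)_+\quad\text{for every law }\theta .
\]
Also $\dw(p,q)\le16\max_E|p^{\otimes w}(E)-q^{\otimes w}(E)|$ for all $p,q$, where $E$ ranges over count events.
\end{lemma}

A cell is too short to be tested against all laws, so it is tested against a list of suspects. For $i\ge0$ with
$\delta_i:=2^i\Delta\le1$, fix a $(\delta_i/16)$-net $\mathcal N_i$. A \emph{screen} is a choice of one linear
order on each $\mathcal N_i$. Given a law $a$, take the first $K$ points of $\mathcal N_i\cap\Ball(a,3\delta_i)$,
or all of them if there are fewer. Those at distance at least $\delta_i/2$ from $a$ are the \emph{suspects of $a$
at scale $i$}. A cell raises an \emph{alarm} if, for some suspect $z$, the empirical frequency of
$A=\{x:z(x)>a(x)\}$ in the cell is at least $a(A)+\TV(z,a)/2$.

A screen is \emph{complete} if, for all regimes $\theta,\theta'$ with $\delta_i\le\TV(\theta,\theta')<2\delta_i$,
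every $a\in\Ball(\theta,\Delta/100)$ has a suspect at scale $i$ within $\delta_i/8$ of $\theta'$.

\begin{lemma}[Screens]\label{lem:screen}
(a) For every library, at least a fraction $e^{-CKD}$ of all screens are complete.
(b) Let $m\ge2$, let $\theta$ be a regime and let $a\in\Ball(\theta,\Delta/100)$. Under any screen, a cell drawn
from $\theta$ raises an alarm with probability at most $1/8$. Under a complete screen, a cell drawn from any other
regime raises an alarm with probability at least $9/10$.
\end{lemma}

The learner does not know which screens are complete. It lets them compete, and it judges each match on cells
that have passed \emph{both} screens. A complete screen is then protected from contamination whichever opponent
it meets.

\begin{definition}[The autonomous learner]\label{def:learner}
Run the learner of Lemma~\ref{lem:track} at accuracy $\delta_*=\Delta/300$. Let $M$ be its bound from that lemma,
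and put $F=1+R+M/W$. Keep an append-only list of laws called \emph{anchors}. In each frame $f$ do the following.
\begin{enumerate}
\item \emph{Label.} Let $c_f$ be the tracker's output at a uniformly random time of the previous frame ($c_1$ is
arbitrary). If some anchor is within $2\delta_*$ of $c_f$, the oldest such anchor labels the frame. Otherwise,
with probability $K/F$, append $c_f$ and use it as the label. In an unlabelled or incomplete frame, output
anything and skip the remaining steps.
\item \emph{Gate.} Each screen keeps a counter that starts the frame at $0$. After each cell it rises by one if
the cell raises an alarm for the label, and otherwise falls by one unless it is $0$. A cell is \emph{admitted} if
the counter is $0$ when the cell begins. Each pair of screens keeps such a counter too, treating an alarm from
either screen as an alarm.
\item \emph{Prototype.} For each screen and anchor, split the admitted cells, in order, into batches of sizes
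$n_k=2^km$, $k\ge0$. The screen's \emph{prototype} for the frame is a law $p$ minimizing the largest gap between
$p^{\otimes w}(E)$ and the empirical frequency of $E$ in the label's last batch completed before the frame, over
count events $E$. If there is no such batch, it is the label.
\item \emph{Tournament.} A hypothesis is a screen together with a string of $T$ bits. It is \emph{awake} in a frame
labelled by the $j$th anchor if its $j$th bit is $1$. Let $\tilde\mu_f$ be $\mu_f$ conditioned on being awake. Draw
one hypothesis from $\tilde\mu_f$ and output its prototype throughout the frame. After the frame, for awake
$h,h'$ with prototypes $p,q$, put
\[
S_f(h,h')=\mathbf 1\{\dw(p,q)>4\tau\}\cdot\frac1m\sum_{\text{cells admitted by the pair}}\phi_{p,q}(\text{cell}).
\]
Update with $\eta=10^{-4}$, using $s_f(h)=\sum_{h'}\tilde\mu_f(h')S_f(h,h')$ for awake $h$ and $s_f(h)=0$ otherwise.
\end{enumerate}
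\end{definition}

\begin{theorem}[Upper bound]\label{thm:upper}
For all parameters, $V\le C\Phi$, where
\[
\Phi:=\min\Big\{T,\ \frac{KD}{\eps^2}+\frac{R\log(K+T\bD^2/R)}{\bD^2}+\frac{R\sqrt{\log K}}{\eps\,\bD}\Big\}.
\]
\end{theorem}

\section{Contamination and tightness}\label{sec:lower}
The first two terms follow from standard testing arguments.

\begin{proposition}[Estimation, recognition and detection]\label{prop:classical}
Under (C1),
\[
\Vfix\ge c\min\big\{T,\ KD/\eps^2+R\log(K+T\bD^2/R)/\bD^2\big\}.
\]
\end{proposition}

For the third term we build two environments that produce exactly the same law of symbols.

\begin{lemma}[Twin environments]\label{lem:twins}
Let $\TV(\theta^+,\theta^-)>2\eps$, $n\le T$ and $\gamma>0$. Consider two environments, indexed by $\pm$, that have
valid libraries, ignore the learner and have no block budget. Suppose that they give $X_{\le n}$ the same law,
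that each makes at most $\gamma R/4$ switches in expectation up to time $n$, and that
$\E\min_\pm\Pr_\pm(\theta_t=\theta^\pm\mid X_{<t})\ge\gamma$ for all $t\le n$. Then $V\ge\gamma n/4$. If they also
ignore the symbols, then $\Vfix\ge\gamma n/4$.
\end{lemma}

We design the difference between the two posteriors on the active regime. Let the symbols be i.i.d.\ from a
uniform reference law $u$. A \emph{weight process} is a sequence of signed measures $\rho_1,\dots,\rho_n$ on a
finite set of laws, with $\rho_t$ a function of $X_{<t}$. Define its update, barycentre and price by
\[
\rho'_t(y)=\rho_t(y)\frac{y(X_t)}{u(X_t)},\qquad \bar\rho_t=\sum_y\rho_t(y)\,y,\qquad
\mathrm{price}(\rho)=\E\sum_{t\le n}\|\rho_t-\rho'_{t-1}\|,
\]
where $\rho'_0=0$ and $\|\cdot\|$ is the $\ell_1$ norm of the weights. The process is \emph{free} if
$\rho_{t+1}=\rho'_t$ for all $t\ge1$. It \emph{cancels} $\nu$ if $\bar\nu_t+\bar\rho_t=0$ for all $t$. Free
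evolution is Bayes' rule, and any departure from it has to be paid for in switches.

\begin{lemma}[From cancellation to cost]\label{lem:mask}
Let $\TV(\theta^+,\theta^-)>2\eps$, and let $\mathcal G$ be a set of other laws such that both
$\mathcal G\cup\{\theta^\pm\}$ are valid libraries. Let $\nu$ be the free process of length $n$ started from
$\delta_{\theta^+}-\delta_{\theta^-}$. Suppose that $p\le1/200$, that $n\chi^2(\theta^\pm\|u)\le p^2$, and that a
weight process on $\mathcal G$ cancels $\nu$ at price at most $p$. If $R$ exceeds an absolute constant, then
$V\ge c\min\{T,Rn/p\}$.
\end{lemma}

Exact cancellation comes from regimes placed at geometrically growing distances. Near regimes carry most of the
weight and are adjusted rarely. Far regimes remove the remainder and are adjusted often. On the alphabet $[d]$,
with point masses $e_i$, define the \emph{rung} of height $h\le1$ and direction $s\in[d]$ as
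\[
\Big\{(1-h)u+h\big(\tfrac34e_s+\tfrac18e_i+\tfrac18e_j\big):i,j\in[d]\Big\}.
\]
The \emph{ladder} $\mathrm{Lad}_s(h)$ is the union of the rungs of direction $s$ and heights $8^jh\le1$, $j\ge0$.
A point on a rung of height $h$ is at distance between $h/4$ and $h$ from $u$. Distinct points of the same height
$h$, in any directions, are at least $h/8$ apart. Hence $\bigcup_s\mathrm{Lad}_s(h)$ is $(h/8)$-separated.

Put $\tilde y=y/u-1\in L^2(u)$ and $M_q(\nu)=\sum_y\nu(y)\tilde y^{\otimes q}$. Write $|\cdot|$ for the norm of
$L^2(u^{\otimes q})$ and $\|Z\|_2=(\E|Z|^2)^{1/2}$.

\begin{lemma}[Ladder]\label{lem:ladder}
There is an absolute integer $b\ge1$ with the following property. Let $d\ge2$, $s\in[d]$ and $0<h\le1$. Let
$\nu$ be free, with $\|M_q(\nu_t)\|_2\le ah^q$ for $0\le q\le3$ and $t\le n$. Then a weight process on
$\mathrm{Lad}_s(h)$ cancels $\nu$ at price at most $d^{\,b}a(1+nh^2)$.
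\end{lemma}

With $d=2$ and $h\asymp\bD$, these lemmas give the bound $R/(\eps\bD)$. To gain the factor $\sqrt{\log K}$ we start
the ladder at height about $\bD/\sqrt{\log K}$. Its lowest rungs then violate separation. We replace each of their
points by a cloud of separated regimes that imitates it for about $\log K/\bD^2$ steps.

\begin{theorem}[Contamination]\label{thm:contam}
Under (C1)--(C3), $V\ge c\min\{T,\ R\sqrt{\log K}/(\eps\bD)\}$.
\end{theorem}

\section{The minimax recovery cost}\label{sec:main}
\begin{theorem}[Main theorem]\label{thm:main}
Under (C1)--(C3), $c\,\Phi\le V\le C\,\Phi$.
\end{theorem}

\begin{corollary}[Overlapping regimes]\label{cor:overlap}
If $\Delta\le\eps$ and (C1) holds, then $V$ and $\Vfix$ are both of order
\[
\min\big\{T,\ \big(KD+R\log(K+T\eps^2/R)\big)/\eps^2\big\}.
\]
\end{corollary}

The cost thus does not diverge as $\Delta\to0$. Even at $\Delta=0$, a library replaces the $D/\eps^2$ that a
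memoryless learner pays per block by a quantity independent of $D$.

\subsection{The price of hiding the boundaries}
Contamination does not require a schedule that reacts to the data.

\begin{proposition}[Fixed schedules]\label{prop:fixed}
(a) If $\eps\le1/4$ and $\Delta\le1/2$, then $\Vfix\ge c\min\{T,R/\eps\}$.
(b) Under (C1) and (C2), $\Vfix\ge c\min\{T,\ R/(\eps\bD\log^2(1/\bD))\}$.
\end{proposition}

A crude bound for supplied boundaries, in the cost of Definition~\ref{def:cost}, is enough for a comparison.

\begin{proposition}[Supplied boundaries]\label{prop:supplied}
If $\Delta>0$ and the start of each block is announced, cost $C(KD/\eps^2+R(D+\log T)/\Delta^2)$ is attainable.
\end{proposition}

\begin{remark}[Autonomy can cost a polynomial factor]
Take $K=D=2$, $\Delta=1/2$, $R\asymp\eps^{-2}$ and $T\asymp\eps^{-3}$. With supplied boundaries the cost is
$O(T^{2/3}\log T)$. Without them it is $\Omega(T)$, even for fixed schedules. So the constant-factor conclusion of
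\cite[Theorem~4]{lou} does not extend to the total time spent outside tolerance.
\end{remark}

\section{Related work and differentiation}\label{sec:related}
The model and the split between estimation and recognition come from \cite{lou}. Recurrence has a longer history in
prediction with long-term memory \cite{bw,rh} and in coding for repeating statistics \cite{sc}. A Bayes mixture in
that tradition has log-loss regret $O(KD\log T+R\log(KT/R))$ for $R\le T$. Pinsker's inequality turns this into a
recovery cost larger by $1/\eps^2$. That route cannot use separation. It pays at least $1/\eps^2$ per block, where
Theorem~\ref{thm:main} shows that the truth is about $1/(\eps\bD)$. Under overlap it also has extra logarithms,
which Corollary~\ref{cor:overlap} removes.

The closest recent work is by Gafni, Iyengar and Zeevi. They prove a logarithmic cost per change for tracking a
piecewise-constant mean \cite{giz1}. They also study recurring means, and they identify contamination from
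imperfect segmentation as the obstacle to reusing data \cite{giz2}. Our contribution is the minimax size of this
effect for recovery cost. We know of no earlier bound of order $R/(\eps\Delta)$. The detection part of our second
term is of the classical kind \cite{lorden}, and change times that depend on the past are standard in that
literature \cite{moust}.

Several tools are borrowed. Pairwise tests with local entropy follow Le Cam and Birg\'e \cite{birge}, and the
prototypes are minimum-distance estimates \cite{yatracos}. The multiplicative update is that of \cite{cms}, and awake
hypotheses are the specialists of \cite{fssw}. Random appending is Meyerson's rule \cite{meyerson}, and the gate is
Page's CUSUM \cite{page}. The count over scales in Lemma~\ref{lem:screen} is in the spirit of metric compression
\cite{iw}. The coin example is the two-point argument for Huber's contamination model \cite{huber}. The fact that a
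corrupted batch of $w$ symbols has influence about $1/\sqrt w$ is from learning with untrusted batches \cite{qv}.
There the batches are given and the corruption is arbitrary. Here the corruption must be assembled from a few
separated regimes with few switches. Moment matching is a standard route to lower bounds \cite{wy}. The steps we
believe to be new are the ladder, which makes the match exact as data arrive, and the tournament between screens.

\section{Threats and scope}\label{sec:scope}
\begin{remark}[Computation and tuning]
The learner enumerates nets and their orderings, and it is given all the parameters. It shows what is
statistically possible. We do not know how much of the rate survives in polynomial time. The constants are not
optimized, and $c_0$ is very small.
\end{remark}

\begin{remark}[Limits of the lower bound]
The contamination bounds use very short blocks, so they do not apply when a large minimum block length is
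promised. For fixed schedules, Proposition~\ref{prop:fixed}(b) leaves a factor $\sqrt{\log K}\log^2(1/\bD)$ open in
the third term. When (C2) or (C3) fails, Theorem~\ref{thm:upper} still holds, but we do not claim that its third
term is tight.
\end{remark}

\appendix
\section{Proofs}
\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
Part (a) says that the final weights sum to one. For (b), put $\Pi(h)=\prod_t(1+\eta s_t(h))$ and
$\Gamma(h)=\eta\sum_t\E_t[s_t(h)-2\eta s_t(h)^2]$. For $|x|\le\frac12$ we have $1/(1+x)\le1-x+2x^2$. So
$e^{\Gamma(h)}/\Pi(h)$ is the last value of a supermartingale started at $1$. Since
$e^{\Gamma/2}\le\frac12(e^\Gamma/\Pi+\Pi)$, part (a) gives $\E\sum_h\mu_1(h)e^{\Gamma(h)/2}\le1$. The sum is at
least $\exp(-H+\frac12\min_G\Gamma)$. Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
For each $\delta>0$ we build a learner for which the worst-case value $\mathcal L(\delta)$ of
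$\E\sum_t(\TV(\hat p_t,\theta_t)-\delta)_+$ is at most $CH(\delta)/\delta$. Using it at $\delta/2$ proves the lemma.
For $\delta\ge1$ any constant output works. For $\delta<1$, put $\delta'=60\delta$ and $\alpha=\delta/5$. Run the
learner for $\delta'$, with outputs $c_t$, and fix an $\alpha$-net $\mathcal N$.

\emph{Step 1: hypotheses.} Cut time into slots of length $\lceil\delta^{-2}\rceil$. There are $n\le T\delta^2+1$
slots. A hypothesis $h$ consists of $K$ linear orders on $\mathcal N$ and a map from slots to $[K]$ with at most $R$
runs. Its forecast $h_t$ is the first point of $\mathcal N\cap\Ball(c_t,3\delta')$ in the order assigned to the
current slot.

Number the regimes $\theta^1,\theta^2,\dots$. Let $G$ consist of the hypotheses with two properties: each slot is
mapped to the regime active at its start, and the $r$th order begins, within
$\mathcal N\cap\Ball(\theta^r,5\delta')$, with a net point nearest to $\theta^r$. Each such ball has at most $3001^D$
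net points, and there are at most $K^R\binom{n+R}R$ slot maps. Thus $\mu_1(G)\ge e^{-CH(\delta)}$.

Let $h\in G$, $e_t=(\TV(h_t,\theta_t)-\alpha)_+$ and $x_t=\TV(c_t,\theta_t)$. If $x_t>2\delta'$, then
$e_t\le x_t+3\delta'\le5(x_t-\delta')$. If $x_t\le2\delta'$, then $e_t\le5\delta'$, and $e_t=0$ unless the slot
contains a switch. Therefore
\begin{equation}\label{eq:approx}
\sum_te_t\le5\sum_t(x_t-\delta')_++CR/\delta .
\end{equation}

\emph{Step 2: scores.} For forecasts $p,q$, put $g=\frac12\operatorname{sign}(p-q)$ and
\[
S_t=\mathbf 1\{\TV(p,q)>4\alpha\}\Big(g(X_t)-\tfrac12(\E_pg+\E_qg)\Big).
\]
This is antisymmetric and bounded by $1$. Run the tournament with $\eta=\alpha/2$, and output the forecast of a draw
from $\mu_t$. Let $\E_t$ condition also on $\theta_t$ and $c_t$. When the indicator is $1$, we have
$\E_tS_t\ge\frac12\TV(p,q)-\TV(p,\theta_t)$. So for $p=h_t$ and every $q$,
\[
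\E_t[S_t-2\eta S_t^2]\ge\tfrac12(\TV(p,q)-4\alpha)_+-e_t\ge\tfrac12(\TV(q,\theta_t)-\delta)_+-\tfrac32e_t .
\]
Average over the opponent. By Jensen's inequality, the learner's conditional expected loss at time $t$ is at most
$2\E_t[s_t(h)-2\eta s_t(h)^2]+3e_t$. Lemma~\ref{lem:tour}(b) and \eqref{eq:approx} now give
\[
\mathcal L(\delta)\le CH(\delta)/\delta+15\,\mathcal L(60\delta).
\]
Since $H(60^j\delta)\le(1+12j)H(\delta)$, iteration gives
$\mathcal L(\delta)\le C\delta^{-1}H(\delta)\sum_j4^{-j}(1+12j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Fix an order for each pair $p\ne q$. Let $A=\{p>q\}$, let $x_0=(p(A)+q(A))/2$, and let $Z$ count the symbols of the
cell in $A$. Let $\psi(z)$ be $(z-wx_0)/(8\sqrt w)$ clipped to $[-\frac12,\frac12]$. Put
\[
\phi_{p,q}=-\phi_{q,p}=\psi(Z)-\E\psi(\mathrm{Bin}(w,x_0)),
\]
and let $\Psi(x)$ be the mean of $\phi_{p,q}$ when $Z\sim\mathrm{Bin}(w,x)$. Then $\Psi(x_0)=0$ and
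$\Psi'(x)=w\,\E[\psi(Z'+1)-\psi(Z')]$ with $Z'\sim\mathrm{Bin}(w-1,x)$. Hence $0\le\Psi'\le\sqrt w/8$. If
$|x-x_0|\le w^{-1/2}$, Chebyshev's inequality puts both $Z'$ and $Z'+1$ within $3\sqrt w$ of $wx_0$ with probability
at least $3/4$. So $\Psi'\ge\sqrt w/16$ on that range.

Let $\dw(p,q)>4\tau$ and $e=(\dw(p,\theta)-\tau)_+$. If $\dw(p,\theta)<1$, then
$\sqrt w(\theta(A)-x_0)\ge\tau-e$, and so $\Psi(\theta(A))\ge\tau/16-e/8$. If $\dw(p,\theta)=1$, then
$\tau/16-2e\le-1$ and there is nothing to prove. The bounds on $\Psi'$ are symmetric about $x_0$, so the same
argument covers $\phi_{q,p}$.

Finally, $\Psi(p(A))-\Psi(q(A))\ge\dw(p,q)/16$. Up to an additive constant, $\psi(Z)$ is a nonnegative combination
of indicators of count events with total weight at most $1$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
(a) Let $\Theta_i$ be the set of regimes that have another regime at distance in $[\delta_i,2\delta_i)$. Let
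$Z_i\subseteq\Theta_i$ be maximal with pairwise distances above $\delta_i/16$. Round $Z_i$ to nearest points of
$\mathcal N_i$, obtaining $\tilde Z_i$. Every member of $\Theta_i$ is within $\delta_i/8$ of $\tilde Z_i$. Let $U_i$
be the set of net points within $6\delta_i$ of $\tilde Z_i$, so that $|U_i|\le193^D|\tilde Z_i|$.

Suppose that for each $i$ the screen puts $\tilde Z_i$ before the rest of $U_i$. Take $\theta,\theta',a,i$ as in the
definition of completeness, and $z\in\tilde Z_i$ within $\delta_i/8$ of $\theta'$. Then
$\delta_i/2\le\TV(z,a)\le3\delta_i$, so $\mathcal N_i\cap\Ball(a,3\delta_i)\subseteq U_i$. As $|\tilde Z_i|\le K$, the
point $z$ is a suspect. The screen is therefore complete. The fraction of such screens is
\[
\prod_i\binom{|U_i|}{|\tilde Z_i|}^{-1}\ge(e\cdot193^D)^{-\sum_i|Z_i|}.
\]

It remains to bound $\sum_i|Z_i|$. Let $P(x)\le K$ be the least number of parts in a partition of the library into
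sets of diameter at most $x$. Take an optimal partition for $x=\delta_i/16$, and join two parts if they contain
regimes at distance below $2\delta_i$. The points of $Z_i$ lie in distinct non-isolated parts. The non-isolated
vertices of any graph can be partitioned into stars with at least two vertices (take a minimal edge cover). Merging
each star gives sets of diameter at most $8\delta_i$. Hence $|Z_i|\le2(P(\delta_i/16)-P(8\delta_i))$, and telescoping
gives $\sum_i|Z_i|\le14K$.

(b) If $m\ge2$, then $w\ge200\log K/\Delta^2$. For a suspect at scale $i$, the alarm threshold exceeds $\theta(A)$
by at least $\delta_i/8$. By Hoeffding's inequality the alarm probability is at most
$K\sum_ie^{-w\delta_i^2/32}\le1/8$. If a suspect at scale $i$ is within $\delta_i/8$ of $\theta'$, then $\theta'(A)$
exceeds the threshold by at least $\delta_i/8$. The alarm then fails with probability at most
$e^{-w\Delta^2/32}\le1/10$.
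\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $T$ is trivial, and Lemma~\ref{lem:track} covers $\Delta\le\eps$. Let $\Delta>\eps$ and use
Definition~\ref{def:learner}. The incomplete frame costs at most $W$, and we ignore it below.

An anchor is \emph{live} if some regime is within $\Delta/100$ of it. That regime is unique and is its
\emph{target}. A frame is \emph{live} if its label is live, and \emph{clean} if also the target is active throughout.
Let $I_f$ indicate that frame $f$ is not clean. A cell of a live frame is \emph{foreign} if another regime is active
at some time in it.

Generate the stream by drawing, at every time, an independent symbol from every regime and revealing the one from
$\theta_t$. In a live frame, the \emph{ideal} version of a cell consists of the target's symbols. It is
independent of everything before the cell, and it equals the real cell unless that cell is foreign.

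\emph{Step 1: labels.} Call frame $f$ \emph{faithful} if $c_f$ is within $\delta_*$ of the regime active at its
start. The expected number of unfaithful frames is at most $1+R+M/W=F$. In expectation they append at most $K$
anchors. Once a faithful frame appends an anchor, every later faithful frame starting in the same regime finds a
label. So faithful frames append at most $K$ anchors, and in expectation at most $K\cdot F/K$ of them are
unlabelled. A faithful labelled frame with no switch is clean. If $K'$ is the final number of anchors, then
\begin{equation}\label{eq:labels}
\E K'\le2K,\qquad \E\sum_fI_f\le3F .
\end{equation}
From now on, sums over $f$ run over live frames, and $\E_f$ conditions on everything up to the labelling of $f$.

\emph{Step 2: a reference screen.} The score of an awake hypothesis depends only on its screen $\sigma$; write it as
$s_f(\sigma)$. Consider the hypotheses whose screen is complete and whose first $K'$ bits mark exactly the live
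anchors. They have prior mass at least $2^{-K'}e^{-CKD}$, and they are awake exactly in live frames. By
Lemma~\ref{lem:tour}(a) and Jensen's inequality, the average of $\sum_f\log(1+\eta s_f(\sigma))$ over complete
screens is at most $K'+CKD$. Completeness depends only on the library. Taking expectations and using
$\log(1+x)\ge x-x^2$, we find one nonrandom complete screen $\sigma$ with
\begin{equation}\label{eq:ref}
\E\sum_f\big(s_f(\sigma)-\eta s_f(\sigma)^2\big)\le CKD .
\end{equation}
Let $N_f$ count the cells that $\sigma$ admits in frame $f$, and let $B_f$ count the foreign ones among them. With
$p$ the prototype of $\sigma$ and $\theta$ the target, put $e_f=(\dw(p,\theta)-\tau)_+$.

\emph{Step 3: the gate.} Pair $\sigma$ with any screen, and let $N',B'$ be the corresponding counts for the pair.
Extra alarms can only raise the counter, so $N'\le N_f$ and $B'\le B_f$. We claim
\begin{equation}\label{eq:gate}
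\E_fN'\ge m\big(\tfrac12-\E_fI_f\big),\qquad \E\sum_fB_f\le CF .
\end{equation}
Both are immediate for $m=1$, so let $m\ge2$. Each rejected cell either raises an alarm or lowers a positive
counter. The number of rejected cells is thus at most twice the number of alarms. On ideal cells the pair raises at
most $m/4$ alarms in expectation, by Lemma~\ref{lem:screen}(b). Real and ideal cells agree in a clean frame. This
proves the first bound.

For the second, at most $R$ cells contain a switch. Say that a \emph{run} starts at a cell that begins in a regime
$\theta'$ other than the target, provided that it is first in its frame or the previous cell began in a different
block. This is determined before the cell's symbols are drawn. There are at most $R+\sum_fI_f$ runs. A run consists of
the consecutive cells of the frame, from its start, that lie wholly in the same block. Every foreign cell without a
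switch lies in a run. Along a run, the counter dominates the $\pm1$ walk driven by the symbols of $\theta'$. Its steps
are independent and equal $+1$ with probability at least $9/10$. By Hoeffding's inequality, the expected number of
admitted cells in the run is at most $\sum_{j\ge0}e^{-0.32j}<4$. Now use \eqref{eq:labels}.

\emph{Step 4: prototypes.} Condition on the creation of a live anchor with target $\theta$. Labelling and admission
are decided before a cell begins. So the ideal versions of the cells that $\sigma$ admits for this anchor are i.i.d.\
from $\theta^{\otimes w}$; extend them to an infinite i.i.d.\ sequence. Let $\xi_k$ be the largest deviation of the
frequency of a count event from its probability in the $k$th ideal batch. The Dvoretzky--Kiefer--Wolfowitz
inequality \cite{massart} says that an empirical distribution function of $n$ samples deviates by more than $x$ with
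probability at most $2e^{-2nx^2}$. A union bound over $A\subseteq[D]$ gives $\E\xi_k\le C\sqrt{D/n_k}$ and
$\E\xi_k^4\le CD^2/n_k^2$. Since $(y-\tau)_+\le\min\{y,y^4/\tau^3\}$ for $y\ge0$,
\[
\sum_kn_k\,\E(32\xi_k-\tau)_+\le C\sum_k\min\Big\{\sqrt{Dn_k},\frac{D^2}{n_k\tau^3}\Big\}\le CDm .
\]
If batch $k$ has $b_k$ foreign cells, then $\theta$ fits it to within $\xi_k+b_k/n_k$. By Lemma~\ref{lem:score}, the
resulting prototype has $\dw(p,\theta)\le32(\xi_k+b_k/n_k)$. The frames that use it admit at most
$n_{k+1}+m\le3n_k$ cells. The frames that use the anchor itself admit at most $2m$. Summing over batches and
anchors, and using \eqref{eq:labels} and \eqref{eq:gate},
\begin{equation}\label{eq:proto}
\E\sum_fe_fN_f\le C(mKD+F).
\end{equation}

\emph{Step 5: the tournament.} Take an opponent whose prototype $q$ has $\dw(p,q)>4\tau$. Let $S$ be the score of
$\sigma$ against it, and let $g=\E_{\theta^{\otimes w}}\phi_{p,q}\ge\tau/16-2e_f$. Replacing real cells by ideal
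ones gives
\[
mS=gN'+Y+Y',\qquad |Y'|\le2B' ,
\]
where $Y$ is a martingale sum with $\E_fY=0$ and $\E_fY^2\le\E_fN'$. Hence
\[
m\,\E_f[S-\eta S^2]\ge(g-3\eta g^2-3\eta/m)\,\E_fN'-3\,\E_fB' .
\]
Here $g-3\eta g^2\ge g-|g|/2\ge\tau/32-3e_f$ and $3\eta/m\le\tau/64$. Let $v_f$ be the $\tilde\mu_f$-mass of these
opponents. All others give score zero. Averaging and using \eqref{eq:gate},
\[
m\,\E_f[s_f(\sigma)-\eta s_f(\sigma)^2]\ge v_f/2048-\E_f[I_f+3e_fN_f+3B_f].
\]
With \eqref{eq:labels}--\eqref{eq:proto}, this yields $\E\sum_fv_f\le C(mKD+F)$.

\emph{Conclusion.} Suppose that a frame is clean, that $e_f\le\tau$, and that the output $q$ has
$\dw(p,q)\le4\tau$. Then $\dw(q,\theta)\le6\tau<1$, so $\TV(q,\theta)\le\eps$ and the frame costs nothing. By
\eqref{eq:gate}, $\E_f[1-I_f]\le2\E_fN_f/m+\E_fI_f$. So the expected number of clean frames with $e_f>\tau$ is at most
$32\,\E\sum_fe_fN_f+3F$. The total cost is therefore at most $CW(mKD+F)$. Since $m\sqrt w\le3/\eps$, we have
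$mW\le9/\eps^2$ and $W\le C\sqrt{\log K}/(\eps\Delta)$. Finally, $WF=(1+R)W+M$ and $M\le CH(\Delta)/\Delta^2$.
\end{proof}

\subsection{The lower bounds}
Increasing $\Delta$ shrinks the class of streams. Under (C1) we therefore assume $\Delta=\bD\ge\eps$. A random
schedule that ignores the data bounds $\Vfix$ from below, by averaging. Schedules are cut off at time $T$ or extended
by prolonging their last block.

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Let $n=\lfloor D/4\rfloor$. For $v\in[-\frac12,\frac12]^{2n}$, define $q_v(i,\pm)=(1\pm v_i)/(4n)$. Then
\[
\TV(q_v,q_{v'})=\|v-v'\|_1/(4n),\qquad \mathrm{KL}(q_v\|q_{v'})\le\textstyle\sum_i(v_i-v'_i)^2/n .
\]
By (C1) and the Gilbert--Varshamov bound, there are $\sigma^1,\dots,\sigma^K\in\{\pm1\}^n$ at pairwise Hamming
distance at least $n/4$. Give regime $r$ the vector $(24\Delta\sigma^r,32\eps\omega^r)$, where
$\omega^r\in\{\pm1\}^n$. These regimes are $3\Delta$-separated.

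We use Fano's inequality in the following form. Suppose that every fixed output is within $\eps$ of a random regime
with probability at most $\pi_0\le\frac12$. Then success probability $\frac34$ requires mutual information at least
$\mathrm{KL}(\mathrm{Ber}(\frac34)\|\mathrm{Ber}(\pi_0))\ge c\log(1/\pi_0)$.

\emph{Estimation.} Draw the $\omega^r$ independently and uniformly, and show each regime for $\lceil cn/\eps^2\rceil$
steps. The values of $\omega^r$ served by one output lie in a Hamming ball of radius $n/8$, so $\pi_0\le e^{-n/4}$.
Each symbol of the block carries information at most $C\eps^2$, and earlier blocks carry none. Every step is
therefore wrong with probability at least $\frac14$. The cost is at least $c\min\{T,KD/\eps^2\}$.

\emph{Recognition.} Fix the $\omega^r$. Show $R$ independent uniformly chosen regimes, each for
$\lceil c\log K/\Delta^2\rceil$ steps. Now $\pi_0=1/K$, and each symbol carries information at most $C\Delta^2$. The
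cost is at least $c\min\{T,R\log K/\Delta^2\}$.

\emph{Detection.} Let $Y=T\Delta^2/R$. We may assume that $Y$ is large, since otherwise recognition covers this term.
Use two known regimes. Form $R-1$ stretches, each of $N=2\lceil\sqrt Y\rceil$ slots of length
$L=\lceil c\log Y/\Delta^2\rceil$. They fit in $T$ steps. In each stretch, switch once, at the start of an independent
uniformly chosen slot $J$.

Fix a time $t$ in slot $j\le N/2$. Let $P$ and $Q$ be the laws of $X_{<t}$ given $J=j$ and given $J>j$. Then
$\mathrm{KL}(P\|Q)\le\frac14\log Y$. Let $E$ be the event that $\hat p_t$ is within $\eps$ of the post-switch regime.
The error probability is at least $P(E^c)/N+Q(E)/2$. If $P(E)\ge\frac12$, data processing gives
$Q(E)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}\ge1/(2N)$. In either case the error probability is at least $1/(4N)$. Each
stretch thus costs at least $L/8$. The largest of the three bounds gives the claim.
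\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
Given $X_{<t}$, the output is independent of $\theta_t$ and has the same law in both environments. It is more than
$\eps$ from at least one of $\theta^\pm$. So the two error probabilities at time $t$ sum to at least $\gamma$. Now stop
each environment from switching after $R-1$ switches. By Markov's inequality this changes each error probability by at
most $\gamma/4$. The two costs still sum to at least $\gamma n/2$.
\end{proof}

We use one fact about weight processes. The update preserves $|\rho_t(y)|$ in conditional expectation. So for every
$y$ and $t$,
\begin{equation}\label{eq:mass}
\E|\rho'_t(y)|=\E|\rho_t(y)|\le\E\sum_{s\le n}|\rho_s(y)-\rho'_{s-1}(y)| .
\end{equation}
By optional stopping, also $\Pr(\max_t\|\rho_t\|>1)\le\mathrm{price}(\rho)$.

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
\emph{Step 1: an episode under the reference law.} Write $\nu_t=L^+_t\delta_{\theta^+}-L^-_t\delta_{\theta^-}$, and let
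$\rho$ cancel $\nu$. The martingales $L^\pm$ have mean $1$ and variance at most $e^{p^2}-1\le2p^2$ through $n$
updates. An \emph{episode} consists of $k=\lfloor1/(200p)\rfloor$ consecutive copies of $\zeta=\nu+\rho$, each started
afresh. For $2\le t\le kn$, put $x_t=\|\zeta_t-\zeta'_{t-1}\|$. In expectation, a copy spends at most $p$ on $\rho$, at
most $p$ on removing $\rho$ at its end, and at most $4p$ on resetting $L^\pm$. Hence $\E\sum_tx_t\le6pk\le0.03$.

Call the episode \emph{alive} at $t$ if $\sum_{s\le t}x_s\le\frac14$ and, for all $s\le t$, we have
$|L^\pm_s-1|\le\frac12$ and $\|\rho_s\|\le1$. This is a function of $X_{<t}$. By Markov's and Doob's inequalities, the
episode is alive at $kn$ with reference probability at least $1-0.12-16p^2k-pk\ge\frac12$.

\emph{Step 2: the environments.} Since $\bar\zeta_t=0$, the positive and negative parts $\zeta^\pm_t$ have the same
barycentre and the same mass $Z_t$. While the episode is alive, $Z_t\in[\frac12,3]$. Put $\pi^\pm_t=\zeta^\pm_t/Z_t$
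then, and afterwards let both $\pi^\pm_t$ be the point mass at one fixed member of $\mathcal G$.

Environment $\pm$ keeps the conditional law of $\theta_t$ given $X_{<t}$ equal to $\pi^\pm_t$, as follows. It draws
$\theta_1$ from $\pi^\pm_1$. After $X_t$, it moves the regime by a maximal coupling between the posterior of $\theta_t$
and $\pi^\pm_{t+1}$. The barycentres agree, so both environments give the symbols the same law $Q$.

If the episode is alive at $t+1$, that posterior is $(\zeta'_t)^\pm$ normalized. The conditional probability of a
switch is then at most $x_{t+1}/Z_{t+1}\le2x_{t+1}$. Allowing one switch at the start and one when the episode stops
being alive, there are at most $3$ switches per episode in expectation.

\emph{Step 3: the cost.} Let $Z'_t$ be the mass of $(\zeta'_t)^+$. On the event that the episode is alive at $kn$, the
density of $X_{<kn}$ under $Q$ with respect to the reference law is
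\[
\prod_{t<kn}\frac{Z'_t}{Z_t}=\frac{Z_{kn}}{Z_1}\prod_{t<kn}\frac{Z'_t}{Z_{t+1}}
\ge\frac16\prod_{t<kn}(1-2x_{t+1})\ge\frac1{12}.
\]
This event thus has $Q$-probability at least $1/24$. On it, $\pi^\pm_t(\theta^\pm)\ge1/6$ for all $t$. Run
$\lceil cR\rceil$ independent episodes and apply Lemma~\ref{lem:twins} with $\gamma=1/144$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
\emph{Step 1: two identities.} The update gives $M_q(\nu'_t)=M_q(\nu_t)+M_{q+1}(\nu_t)(\cdot,X_t)$. The last term has
conditional mean zero, because $\E_u\tilde y=0$. Hence
\begin{equation}\label{eq:leak}
\|M_q(\nu'_t)\|_2^2=\|M_q(\nu_t)\|_2^2+\|M_{q+1}(\nu_t)\|_2^2 .
\end{equation}

Next fix a rung of height $h$, and write any law as $y=(1-h)u+h(\frac34e_s+\frac14\lambda)$. Then $\sum_i\lambda_i=1$
and $\lambda_i=4\tilde y(i)/(dh)+4/d-3\cdot\mathbf 1\{i=s\}$. The rung consists of the points $\lambda=(e_i+e_j)/2$.
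The polynomials $\lambda_i(2\lambda_i-1)$ and $4\lambda_i\lambda_j$ for $i<j$ form the Lagrange basis for quadratics at
these points. Integrating them against a signed measure $\omega$ gives a signed measure $I\omega$ on the rung with
\begin{equation}\label{eq:interp}
M_q(I\omega)=M_q(\omega)\quad(q\le2),\qquad \|I\omega\|\le Q\sum_{q\le2}|M_q(\omega)|\,h^{-q},\qquad Q=Cd^2\ge1 .
\end{equation}
Points of this rung have $|\tilde y|\le h\sqrt d$.

\emph{Step 2: the layers.} Put $\gamma=1/(384Qd^{3/2})$ and $h_j=8^jh$. Let $J\ge0$ be the first index with
$h_J\ge\gamma$; then $h_J\le1$. Put $\ell_j=64^{J-j}=(h_J/h_j)^2$. Starting from $\nu^{-1}=\nu$, define
$\nu^j=\nu^{j-1}+\rho^j$ for $0\le j\le J$, as follows. At times $t\equiv1\pmod{\ell_j}$, reset $\rho^j_t$ to
$-I\nu^{j-1}_t$, using the rung of height $h_j$. Between resets, let $\rho^j$ evolve freely.

The periods are nested, so $\nu^j$ evolves freely between resets of layer $j$. At each such reset its moments of order
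at most $2$ vanish. Since $\ell_J=1$, we have $M_0(\nu^J_t)=0$ and $M_1(\nu^J_t)=0$ for all $t$. So
$\rho=\sum_j\rho^j$ cancels $\nu$.

\emph{Step 3: the price.} Let $a_j$ be the largest value of $(\E\|\rho^j_t\|^2)^{1/2}$ at a reset, and let
$g_j=\max_t\|M_3(\nu^j_t)\|_2$. Then $a_0\le3Qa$ and $g_{-1}\le ah^3$. Between resets, each weight of $\rho^j$ is
multiplied by a factor of conditional $L^2$ norm at most $(1+dh_j^2)^{(\ell_j-1)/2}\le2$. By Minkowski's inequality,
\[
g_j\le g_{j-1}+2d^{3/2}h_j^3a_j .
\]
By \eqref{eq:leak}, $\|M_q(\nu^j_t)\|_2\le\ell_j^{(3-q)/2}g_j$ for $q\le2$. For $j<J$ we have
$\sqrt{\ell_j}\,h_{j+1}=8h_J\le64\gamma\le1$. So \eqref{eq:interp} gives
\[
a_{j+1}\le\frac{192\,Q\gamma\,g_j}{h_{j+1}^3}=\frac{g_j}{2d^{3/2}h_{j+1}^3},\qquad\text{and hence}\qquad g_{j+1}\le2g_j .
\]
It follows that $a_j\le d^{C}a\,256^{-j}$. Each reset of layer $j$ spends at most $2a_j$ in expectation. The number of
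resets is at most $1+n/\ell_j\le1+64^jnh^2/\gamma^2$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contam}]
Put $\kappa=\log K$. By (C2) and the choice of $c_0$, both $\kappa$ and $R\ge K$ exceed any absolute constant that we
need. With $b$ from Lemma~\ref{lem:ladder}, set
\[
k=16b+7,\qquad \beta=4\Delta,\qquad h=3k\beta/\sqrt\kappa,\qquad n=\lceil h^{-2}\rceil .
\]
Then $k$ is an absolute constant, $8k\beta\le1$ and $nk^2\beta^2\le\kappa/4$. We may assume $\eps\le ch$ for a small
$c$. Otherwise $\sqrt\kappa/(\eps\Delta)\le C\kappa/\Delta^2$, and Proposition~\ref{prop:classical} applies.

\emph{Step 1: cancellation on two symbols.} Let $y^\pm=(\frac12\pm2\eps,\frac12\mp2\eps)$, so that
$|\tilde y^\pm|=4\eps$. Let $\nu$ be the free process started from $\delta_{y^+}-\delta_{y^-}$. For $t\le n$ its
weights are within $C\eps/h$ of $\pm1$ in $L^2$. Therefore $\|M_q(\nu_t)\|_2\le C(\eps/h)h^q$ for $q\le3$. By
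Lemma~\ref{lem:ladder} with $d=2$, a process $\rho$ on $\mathrm{Lad}_1(h)$ cancels $\nu$ at price at most $C\eps/h$.
Call a point of this ladder \emph{low} if its rung has height below $16\Delta$, and \emph{high} otherwise. There are
at most $C\log\kappa$ low points.

\emph{Step 2: clouds.} Let $d$ be the largest even integer at most $\kappa^4/2$, and let $u$ be uniform on $[d]$. Draw
$K$ functions $\sigma:[d]\to\{\pm1\}$ independently and uniformly subject to $\sigma(2i)=-\sigma(2i-1)$. By
Hoeffding's inequality and a union bound, some outcome has $|\E_u\sigma\sigma'|\le C\kappa^{-3/2}$ for all distinct
pairs. Give each low point $y$ its own set $\Sigma_y$ of $N=\lceil\sqrt K\rceil$ of these functions, and put
\[
\omega^y=-\frac1N\sum_{\sigma\in\Sigma_y}\sum_{j=0}^k(-1)^j\binom kj\delta_{u(1+j\beta\sigma)} .
\]
Its weight at $u$ is $-1$, and its other atoms form the \emph{cloud} of $y$. Let it evolve freely. For $q\le3$ and
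$t\le n$,
\[
\|M_q(\omega^y_t)\|_2^2=\frac1{N^2}\sum_{\sigma,\sigma'}\sum_{j,j'}(-1)^{j+j'}\binom kj\binom k{j'}\,x^q(1+x)^{t-1},
\qquad x=jj'\beta^2\,\E_u\sigma\sigma' .
\]
The terms with $\sigma=\sigma'$ contribute at most $4^k(k\beta)^{2q}e^{\kappa/4}/N$. For $\sigma\ne\sigma'$, expand in
powers of $x$. The sum over $j$ is a $k$th finite difference, so it removes all powers below $k$. Since
$n|x|\le C\kappa^{-1/2}\le1$, the remaining powers contribute at most $C(k\beta)^{2q}\kappa^{-(k-3)/2}$. Thus
\[
\|M_q(\omega^y_t)\|_2\le C\kappa^{-4b-1}(k\beta)^q .
\]

Give each low point its own direction $s(y)\in[d]$. By Lemma~\ref{lem:ladder}, a process $\rho^y$ on
$\mathrm{Lad}_{s(y)}(8k\beta)$ cancels $\omega^y$ at price at most $Cd^{\,b}\kappa^{-4b-1}(1+16\kappa)\le C$. Put
$\Xi^y_t=\omega^y_t+\delta_u+\rho^y_t$. This process has barycentre $u$, has price at most $C$, and puts no weight on
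$u$. For high points put $\Xi^y_t=\delta_u$.

\emph{Step 3: the product.} Use the alphabet $[2]\times[d]$, which fits by (C3), and put $\theta^\pm=y^\pm\otimes u$.
Run $\rho$ on the first coordinates of the symbols and each $\Xi^y$ on the second. Give the law $y\otimes z$ the weight
$\rho_t(y)\,\Xi^y_t(z)$. This process has barycentre $\bar\rho_t\otimes u$, so it cancels the free process started
from $\delta_{\theta^+}-\delta_{\theta^-}$. At time $t$ it spends at most
\[
\sum_y\Big(|\rho_t(y)-\rho'_{t-1}(y)|\,\|\Xi^y_t\|+|\rho'_{t-1}(y)|\,\|\Xi^y_t-(\Xi^y_{t-1})'\|\Big).
\]
The two coordinates are independent under the reference law. By \eqref{eq:mass}, the price is at most
$C\,\mathrm{price}(\rho)\le C\eps/h$.

\emph{Step 4: the libraries are valid.} Let $\mathcal G$ be the set of laws $y\otimes z$ used above. By (C2),
\[
|\mathcal G|+1\le C\log\kappa\,\big(\sqrt K+d^2\log(1/\Delta)\big)\le K .
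\]
The distance between two product laws is at least the distance between either pair of factors. All cloud points,
together with $u$, are $(\beta/4)$-separated and lie within $k\beta/2$ of $u$. The ladders on $[d]$ are jointly
$k\beta$-separated and lie at least $2k\beta$ from $u$. So each law with low $y$ is at distance at least $\Delta$ from
every other law of $\mathcal G\cup\{\theta^+,\theta^-\}$. The high points are $2\Delta$-separated and lie at least
$4\Delta-2\eps\ge\Delta$ from $y^\pm$.

Finally, $\TV(\theta^+,\theta^-)=4\eps$ and $n\chi^2\le32\eps^2/h^2$. Lemma~\ref{lem:mask} applies with $p=C\eps/h$, and
$n/p\ge c\sqrt\kappa/(\eps\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:overlap}]
Combine Theorem~\ref{thm:upper} with Proposition~\ref{prop:classical} and Theorem~\ref{thm:contam}. When $\bD=\eps$,
the third term of $\Phi$ is at most a constant times the second, so Proposition~\ref{prop:classical} suffices.
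\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Use the alphabet $\{\pm1\}$ and identify a law with its mean. Let $\theta^\pm=\pm y_0$, where $y_0=4\eps$.

(a) Independently at each step, environment $\pm$ uses $\theta^\pm$ with probability $1/(1+y_0)\ge\frac12$ and the
deterministic regime $\mp1$ otherwise. Both produce fair coin tosses, and each library is $\frac12$-separated. In $n$
steps the expected number of switches is at most $2y_0(n-1)$. Apply Lemma~\ref{lem:twins} with $\gamma=\frac12$ and
$n=\min\{T,\lceil cR/\eps\rceil\}$.

(b) Put $h=8\Delta$, $k=\lceil2\log_2(1/h)\rceil$ and $n=\lfloor1/(4kh^2)\rfloor$. By (C1), $kh\le\frac12$ and
$n\ge1$. Let $f(y)$ be the law of $n$ i.i.d.\ symbols of mean $y$. The ratio $f^{(q)}(y)/f(y)$ is $q!$ times the $q$th
elementary symmetric polynomial in the variables $X_i/(1+yX_i)$. For $|y|\le\frac12$ these are independent and centred
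under $f(y)$, with variance at most $2$. Hence $\|f^{(q)}(y)\|_1\le\sqrt{q!\,(2n)^q}$.

Interpolate the odd function $f(y)-f(-y)$ at $0,\pm h,\dots,\pm kh$ and evaluate at $y_0\le h/2$. This gives
\[
f(y_0)-f(-y_0)=\sum_{i=1}^kc_i\big(f(ih)-f(-ih)\big)+r .
\]
Lagrange's formula and its remainder bound yield
\[
|c_i|\le\frac{y_0}{ih}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac{2y_0}{ih},\qquad
\|r\|_1\le\frac{2y_0}h\cdot\frac{(k!)^2(2nh^2)^{k+1/2}}{\sqrt{(2k+1)!}}\le\frac{2y_0}h2^{-k}\le\frac{2y_0}{hn}.
\]
Expand $r$ in point masses on strings. Each string is produced by a schedule with at most $n$ blocks over the regimes
$\pm1$. Collecting signs gives $f(y_0)+\lambda^-=f(-y_0)+\lambda^+$, where $\lambda^\pm$ are nonnegative combinations of
laws of schedules over $\{\pm h,\dots,\pm kh,\pm1\}$. They have equal total weight. In each, the sum of weight times
number of blocks is at most $p:=C\eps\log k/h$.

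If $p>\frac14$, the claimed bound is at most $C\min\{T,R/\Delta^2\}$, and Proposition~\ref{prop:classical} applies.
Otherwise, normalize the two sides and use them as random schedules on $\lfloor R/(16p)\rfloor$ independent intervals of
length $n$. The libraries are $\Delta$-separated and have $2k+3\le K$ members. Each environment makes at most $2p$
switches per interval in expectation, and at any time it is at $\theta^\pm$ with probability at least $1-p$.
Lemma~\ref{lem:twins} with $\gamma=\frac12$ gives $\Vfix\ge c\min\{T,Rn/p\}$, and
$n/p\ge c/(\eps\Delta\,k\log k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supplied}]
Spend the first $\lceil C(D+\log T)/\Delta^2\rceil$ symbols of each block on a histogram. With probability at least
$1-1/T$, every completed histogram is within $\Delta/5$ of its regime. Match it to a stored histogram within
$2\Delta/5$, or store it if there is none. On the event above, this identifies the regime. For the rest of the block,
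add the symbols to that regime's pool and output the pool's empirical law. When pooling follows the true regimes, each
pool is i.i.d., and its expected number of errors is at most $\sum_{j\ge0}\min\{1,2^De^{-2j\eps^2}\}\le CD/\eps^2$. The
failure event adds at most $1$ to the cost.
\end{proof}

\paragraph{Proof-status summary.}
Every lemma, proposition, theorem and corollary is proved above. The outside inputs are standard concentration,
martingale and information inequalities, the Gilbert--Varshamov bound and Lagrange interpolation. No proof relies on a
result of \cite{lou}.

\end{document}
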